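# Optimality of Gradient Descent for Minimum Error Entropy with Limited Memory and Non-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the smallest error that a one-pass algorithm with $o(n^2)$ bits of memory can reach in $n$-dimensional linear regression, when the sample size is proportional to $n$ and the regression vector has an isotropic Gaussian prior. The input may have any sub-Gaussian law with norm of order $\sqrt n$. It may be discrete and anisotropic, with arbitrarily dependent coordinates. The noise may depend on the input and needs a square integrable score but no moments. The optimal error is given by a matrix differential equation. For white inputs of constant power and independent noise, gradient descent on the empirical Shannon entropy of the errors attains it up to $O(h^2)$, where $h$ is the scaling parameter, without knowing the input law or the noise law. Every other optimal algorithm must return essentially the same vector. The sub-Gaussian condition cannot be replaced by any finite number of moment conditions.**

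***Index Terms*—Minimum error entropy, gradient descent method, memory lower bound, Fisher information, non-Gaussian inputs.**

## I. Introduction

Adaptive filters fit a linear model to a stream of observations that is rarely Gaussian. The inputs are often binary, bounded or structured, and the noise is often impulsive. The minimum error entropy (MEE) principle was designed for such data [2]. It replaces the mean squared error by an entropy of the error and is usually implemented by gradient descent.

Hu, Wu and Zhou [1] proved that this method converges in linear regression. Their theorem requires bounded data, a large scaling parameter and a sample size at least quadratic in the dimension. With a large scaling parameter the criterion is close to least squares. Neither this theorem nor the consistency theory in [3] therefore explains why entropy should be preferred. We ask whether gradient descent on the error entropy is the best possible method among those that, like it, cannot store an $n\times n$ matrix.

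Two lines of earlier work bear on this question. The first optimizes within a family of update rules. Under Gaussian approximations, the best nonlinearity is the score of the current error density. This appears in filtering [4], in online learning [5], [6], and in adaptive filter design [7]. Stochastic entropy gradients were proposed in [8] and related to the Cramér–Rao bound in [9]. These results do not exclude a better algorithm of another form.

The second line, following [10], proves lower bounds for arbitrary algorithms with bounded memory. For almost noiseless regression with Gaussian inputs, [11] showed that $\Omega(n\log\log(1/\delta))$ samples are needed to reach a sufficiently small error $\delta$; see also [12]. The preprints [13], [14] improved this to $\Omega(n\log(1/\delta))$ for exact Gaussian measurements. These sample bounds hold up to constant factors and concern Gaussian inputs. Our purpose is to find the exact limit for general inputs.

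We consider independent observations
$$y_i=\mathbf w_*^\top\mathbf x_i+\epsilon_i,\qquad i=1,\dots,m,$$
where $\mathbf w_*\sim N(0,R^2I/n)$ is independent of the i.i.d. pairs $(\mathbf x_i,\epsilon_i)$. We let $n\to\infty$ with $m/n\to\tau\in(0,\infty)$. Two assumptions are in force throughout.

**(A1)** For a constant $K\ge1$, we have $\mathbf E\exp((z^\top\mathbf x)^2/K^2)\le2$ for all unit vectors $z$, and $\sqrt n/K\le\|\mathbf x\|\le K\sqrt n$.

**(A2)** Given $\mathbf x$, the noise has an absolutely continuous density $f_{\mathbf x}$. Its score $s_{\mathbf x}=-f_{\mathbf x}'/f_{\mathbf x}$ satisfies $\sup_{n,\mathbf x}\int_{|s_{\mathbf x}|>r}s_{\mathbf x}^2f_{\mathbf x}\to0$ as $r\to\infty$.

For a single density, (A2) says that the Fisher information is finite. Conditioning the input on an event of probability $1-o(1/n)$ changes the law of the sample by $o(1)$ in total variation. So norm conditions need only hold on such an event.

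A *learner* reads the data once, in consecutive batches of size $b$, and keeps one of $2^S$ states between batches. Its transitions are arbitrary measurable maps, possibly randomized. They may depend on time and on the law of $(\mathbf x,\epsilon)$. The output is a function of the last state. We call the learner *subquadratic* if $b=o(n)$ and $S=o(n^2)$. The usual streaming model is $b=1$, and such a learner is also a learner for every larger $b$.

For $v>0$ put
$$f_{\mathbf x,v}=f_{\mathbf x}*N(0,v),\qquad \psi_{\mathbf x,v}=-f_{\mathbf x,v}'/f_{\mathbf x,v},\qquad J_{\mathbf x}(v)=\int\psi_{\mathbf x,v}^2f_{\mathbf x,v}.$$
Let the $n\times n$ matrix $P(t)$ solve
$$\frac{dP}{dt}=F(P):=\mathbf E\left[J_{\mathbf x}\!\left(\frac{\mathbf x^\top P^{-1}\mathbf x}{n}\right)\mathbf x\mathbf x^\top\right],\qquad P(0)=R^{-2}I,\tag{1}$$
and set $\mathcal E_n=\frac1n\operatorname{tr}P(\tau)^{-1}$. Our first result shows that this is the optimal error.

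**Theorem 1:** Assume (A1) and (A2).

(a) Every subquadratic learner satisfies $\|\hat{\mathbf w}-\mathbf w_*\|^2\ge\mathcal E_n-o_P(1)$.

(b) A learner with $b=1$ and $S=O(n\log n)$ has $\|\hat{\mathbf w}-\mathbf w_*\|^2=\mathcal E_n+o_P(1)$.

(c) Two subquadratic learners with the same batch size, run on the same data, satisfy
$$\|\hat{\mathbf w}-\hat{\mathbf w}'\|\le\big(\|\hat{\mathbf w}-\mathbf w_*\|^2-\mathcal E_n\big)_+^{1/2}+\big(\|\hat{\mathbf w}'-\mathbf w_*\|^2-\mathcal E_n\big)_+^{1/2}+o_P(1).$$

The learner in (b) uses the law of the data. Our second result removes this knowledge for white inputs of constant power.

**(A3)** The density $f_{\mathbf x}=f$ is fixed, $\|\mathbf E\mathbf x\mathbf x^\top-I\|\to0$, and $\operatorname{ess\,sup}\big|\|\mathbf x\|^2/n-1\big|\to0$.

We then drop the subscript $\mathbf x$ and define $v(t)$ by
$$v'=-v^2J(v),\qquad v(0)=R^2.\tag{2}$$

Let $\varphi_h$ be the $N(0,h^2)$ density. On the $t$-th batch, form the Parzen estimate of the error density and its Shannon entropy,
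$$\hat q_{\mathbf w}(z)=\frac1b\sum_i\varphi_h(z-y_i+\mathbf w^\top\mathbf x_i),\qquad \hat H_t(\mathbf w)=-\int\hat q_{\mathbf w}\log\hat q_{\mathbf w}.$$
Let $\hat J_t=\int(\hat q_{\mathbf w}')^2/\hat q_{\mathbf w}$, evaluated at $\mathbf w=\hat{\mathbf w}_{t-1}$. Starting from $\hat{\mathbf w}_0=0$ and $\lambda_0=R^{-2}$, the MEE algorithm performs $T=\lfloor m/b\rfloor$ steps
$$\hat{\mathbf w}_t=\hat{\mathbf w}_{t-1}-\frac{b}{n\lambda_{t-1}}\nabla\hat H_t(\hat{\mathbf w}_{t-1}),\qquad \lambda_t=\lambda_{t-1}+\frac bn\hat J_t.\tag{3}$$
After each step, all stored numbers are rounded up to multiples of $n^{-3}$.

**Theorem 2:** Assume (A1)–(A3). Then $\mathcal E_n\to v(\tau)$. There are $C,h_0>0$, depending only on $K,R,\tau$, with the following property. If $0<h\le h_0$ is fixed, $b\to\infty$ and $b=o(n)$, then (3) is a learner with $S=O(n\log n)$ and
$$\|\hat{\mathbf w}_T-\mathbf w_*\|^2\le v(\tau)+Ch^2+o_P(1).$$

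Thus MEE is exactly optimal when $h\to0$ slowly enough, even against competitors that know both laws and have unlimited computing time. By Theorem 1(c), every optimal subquadratic streaming learner ends within $\sqrt C\,h+o_P(1)$ of the MEE iterate.

General inputs have no rotation invariance and may have no density. We therefore work with the Fisher information of the posterior given the memory. We show that this posterior stays close to a Gaussian law centered at a gradient iterate.

Several ingredients are borrowed. Fisher information of quantized data is used for lower bounds in [15], and posterior replicas are used in [14]. Our replica average is an instance of Maurey's empirical method [16], combined with the information inequality of [17]. The reference recursion in Section IV is an averaged form of the approximate filters in [4], [6].

## II. Preliminaries

Unless stated otherwise, $C,c>0$ depend only on $K,R,\tau$ and the tail bound in (A2). All $o(1)$ terms are uniform over learners with given $b$ and $S$. We may therefore fix the random seed and take the learner to be deterministic.

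Write $\theta=\sqrt n\,\mathbf w_*$ and $a_i=\mathbf x_i/\sqrt n$, so that $y_i=a_i^\top\theta+\epsilon_i$. The letter $Z$ denotes an independent standard normal variable or vector. By (A1),
$$\mathbf Ee^{z^\top\mathbf x}\le2e^{K^2\|z\|^2/4},\qquad \|\mathbf E[\mathbf x\phi(\mathbf x)]\|^2\le K^2\mathbf E\phi(\mathbf x)^2.\tag{4}$$

Let $I_*<\infty$ bound the Fisher information of all the $f_{\mathbf x}$. Call $P$ *admissible* if
$$R^{-2}I\preceq P\preceq\big(R^{-2}+(\tau+1)K^2I_*\big)I.$$
For such $P$ we write $\Sigma=P^{-1}$. The variance $a^\top\Sigma a$ then lies in a fixed compact interval $\mathcal V\subset(0,\infty)$.

We use the modulus $\omega(t)=t\log(e+1/t)$. It is increasing, concave and subadditive, with $\omega(t)\ge t$ and $\int_0^1dt/\omega(t)=\infty$.

We also need the variational inequality
$$\mathbf E_\nu\phi\le\mathrm{KL}(\nu\|\mu)+\log\mathbf E_\mu e^\phi,\tag{5}$$
and the inequalities of Gross [18] and Talagrand [19]. If $u$ has a density $\pi\in W^{1,1}$ and $\gamma=N(0,\Sigma)$, the latter two give
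$$W_2^2(\pi,\gamma)\le2\|\Sigma\|\,\mathrm{KL}(\pi\|\gamma)\le\|\Sigma\|^2\,\mathbf E\|\nabla\log\pi(u)+\Sigma^{-1}u\|^2.\tag{6}$$

We say that such a vector $u\in\mathbb R^n$ is $(P,\iota)$*-regular* if $P$ is admissible and the relative score $\rho=\nabla\log\pi(u)+Pu$ has $\mathbf E\|\rho\|^2=n\iota$. By (6), it can be coupled with $u^\circ\sim N(0,\Sigma)$ so that
$$\mathbf E\|u-u^\circ\|^2\le Cn\iota,\qquad\mathbf E\|u\|^2\le Cn(1+\iota).\tag{7}$$

**Lemma 3:** Fix $\mathbf x$, omit it from the notation, and let $E=\epsilon+\sqrt vZ$.

(a) $\sqrt v\,\psi_v(E)=\mathbf E[Z|E]$ and $v\psi_v'(E)=1-\operatorname{Var}(Z|E)$.

(b) $J(v)\le\min(I_*,1/v)$ and $-4/v^2\le J'(v)\le0$.

(c) $\mathbf E\psi_v(\epsilon+t)^2\le C(1+t^2)$ for $v\in\mathcal V$ and $t\in\mathbb R$.

*Proof:* Differentiating the convolution gives (a), and also $\psi_v(E)=\mathbf E[s(\epsilon)|E]$. These imply the bound on $J$. The derivative formula for the minimum mean square error [20] reads $J'(v)=-\mathbf E\psi_v'(E)^2$. By (a), $v^2\mathbf E\psi_v'(E)^2\le1+\mathbf EZ^4=4$.

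For (c), note that $\psi_v'\le1/v$. Hence $|\psi_v(e)|\le|\psi_v(e+\sqrt vz)|+v^{-1/2}$ for all $z$ in one of the intervals $[-1,0]$ and $[0,1]$. It follows that
$$\psi_v(e)^2\le6\mathbf E\psi_v(e+\sqrt vZ)^2+2/v.$$
By (a) and Jensen's inequality, $\mathbf Ee^{v\psi_v(E)^2/4}\le\sqrt2$. The divergence of the law of $E+t$ from that of $E$ is at most $t^2/(2v)$. Now apply (5). ∎

By (b), $0\preceq F(P)\preceq K^2I_*I$, and $F$ is $C$-Lipschitz in operator norm on admissible matrices. So (1) has a unique solution, which is admissible up to time $\tau+1$.

The next lemma is a standard decoupling estimate; compare [21].

**Lemma 4:** Let $k=o(n)$, let $A$ have independent rows $a_1^\top,\dots,a_k^\top$, and let $0\preceq\Sigma\preceq CI$. For large $n$, the off-diagonal part of $A\Sigma A^\top$ has norm at most $(k/n)^{1/4}$ with probability at least $1-e^{-c\sqrt n}$.

*Proof:* Fix a unit vector $\alpha\in\mathbb R^k$. For a set of indices $L$, put $\xi_L=\sum_{i\in L}\alpha_i\Sigma^{1/2}\mathbf x_i$. Apply (4) twice, using $e^{\|z\|^2/2}=\mathbf Ee^{z^\top Z}$ in between. For $|\lambda|\le c$ this gives
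$$\mathbf Ee^{\lambda\xi_L^\top\xi_{L^c}}\le2^k\,\mathbf Ee^{C\lambda^2\|Z\|^2}\le2^ke^{C'\lambda^2n}.$$
The sum $\sum_{i\ne j}\alpha_i\alpha_j\mathbf x_i^\top\Sigma\mathbf x_j$ is four times the average of $\xi_L^\top\xi_{L^c}$ over all $L$. By the inequalities of Jensen and Chernoff, for $\delta\le1$ its modulus exceeds $\delta n/2$ with probability at most $2^{k+1}e^{-c\delta^2n}$. Take $\delta=(k/n)^{1/4}$ and a union bound over a $1/4$-net of size $9^k$. ∎

Stein's identity fails for non-Gaussian inputs. The following lemma recovers it on average over a regular vector. With $v=a^\top\Sigma a$, define
$$\chi_{\mathbf x}(t)=\mathbf E[\psi_{\mathbf x,v}(\epsilon+t)\,|\,\mathbf x]-J_{\mathbf x}(v)\,t.$$

**Lemma 5:** If $u$ is $(P,\iota)$-regular and independent of $\mathbf x$, then
$$\mathbf E_u\big\|\mathbf E_{\mathbf x}[\mathbf x\,\chi_{\mathbf x}(a^\top u)]\big\|^2\le C(\iota+n^{-1/2}).$$

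*Proof:* The derivative of $\int\psi(e)f(e-t)\,de$ is $\mathbf E[\psi(\epsilon+t)s(\epsilon)]$. So Lemma 3 gives $|\chi_{\mathbf x}(t)|+|\chi_{\mathbf x}'(t)|\le C(1+|t|)$, and hence
$$|\chi_{\mathbf x}(t)-\chi_{\mathbf x}(t')|\le C|t-t'|+C|t'|\min(1,|t-t'|).$$
Use the coupling (7) and put $d=\|u-u^\circ\|^2/n$. The second and fourth moment bounds implied by (A1) give
$$\mathbf E_{\mathbf x}\big(\chi_{\mathbf x}(a^\top u)-\chi_{\mathbf x}(a^\top u^\circ)\big)^2\le Cd+C\frac{\|u^\circ\|^2}{n}\min(1,d).$$
Since $\|u^\circ\|^2/n$ has mean at most $C$ and variance at most $C/n$, the right side has expectation at most $C(\iota+n^{-1/2})$. By (4), it remains to treat $u^\circ$.

Given $\mathbf x$, the variable $a^\top u^\circ$ is $N(0,v)$. By Lemma 3(a), $\chi_{\mathbf x}$ is orthogonal to $1$ and $t$ under this law. Its Hermite expansion therefore starts in degree two, and
$$\big|\mathbf E_{u^\circ}[\chi_{\mathbf x}(a^\top u^\circ)\chi_{\mathbf x'}(a'^\top u^\circ)]\big|\le C(a^\top\Sigma a')^2.$$
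Taking $\mathbf x'$ to be an independent copy of $\mathbf x$, we obtain from (A1)
$$\mathbf E\big\|\mathbf E_{\mathbf x}[\mathbf x\chi_{\mathbf x}(a^\top u^\circ)]\big\|^2\le\frac C{n^2}\mathbf E\big[|\mathbf x^\top\mathbf x'|(\mathbf x^\top\Sigma\mathbf x')^2\big]\le Cn^{-1/2}.\qquad∎$$

## III. Uniform Bound for the Retained Score

The likelihood score of an observation is $a_is(\epsilon_i)$. One part of it, $a_i\psi(\text{current error})$, can be computed from the data and accumulated in a vector. In this section we prove that a subquadratic memory retains almost none of the remainder.

The first step shows that the remainder, apart from a small piece, has a bounded conditional second moment matrix.

**Lemma 6:** Let $U\in\mathbb R^k$ have a density $p\in W^{1,1}$, and let $v_1,\dots,v_k\in\mathcal V$. Put $\varrho_i=\partial_i\log p(U)+U_i/v_i$, and suppose $\mathbf E\|\varrho\|^2=k\kappa$. Let $Y=U+\epsilon$, where the $\epsilon_i$ are independent of each other and of $U$, with densities $f_i$ as in (A2). Write
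$$s_i=-\frac{f_i'}{f_i}(\epsilon_i),\qquad g_i=s_i-\psi_i,$$
where $\psi_i$ is the score of $f_i*N(0,v_i)$ at $Y_i$. Then $I(U;Y)\le Ck(1+\kappa)$. Moreover, for each $M\ge1$ there is a function $\tilde g$ of $(U,Y)$ such that
$$\|\tilde g\|^2\le M^2k,\qquad\mathbf E[\tilde g\tilde g^\top|Y]\preceq M^3I,\qquad\mathbf E\|g-\tilde g\|^2\le Ck\big(\omega(\kappa)+\alpha(M)\big).$$
Here $\alpha(M)\to0$ as $M\to\infty$, and $\alpha$ depends only on $\mathcal V$ and the tail bound in (A2).

*Proof:* The gradient of the logarithm of the density of $U$ given $Y$ has coordinates
$$\sigma_i=\varrho_i-U_i/v_i+s_i.$$
Let $\gamma=N(0,\operatorname{diag}(v_i))$. By (6),
$$I(U;Y)\le\mathbf E\,\mathrm{KL}(\operatorname{Law}(U|Y)\|\gamma)\le C\mathbf E\|\varrho+s\|^2\le Ck(1+\kappa).$$

Let $Q$ be the law that $(U,Y)$ would have if $U\sim\gamma$. By (6), the true law has divergence at most $Ck\kappa$ from $Q$. Under $Q$ the coordinates are independent, and $U_i$ and $\psi_i$ are uniformly sub-Gaussian by Lemma 3(a). Thus, for each of the choices $\zeta=U,\psi,s$,
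$$\mathbf E\sum_i\zeta_i^2\mathbf 1_{|\zeta_i|>r}\le Ck(\kappa+\alpha_0(r)),\qquad\text{where }\alpha_0(r)\to0.\tag{8}$$
For $U$ and $\psi$ this follows from (5). For $s$ it is (A2).

Let $\bar g$ be $g$ with its coordinates clipped to $[-M,M]$. Let $\Pi=\Pi(Y)$ be the spectral projection of $\mathbf E[\bar g\bar g^\top|Y]$ onto the eigenvalues above $M^3$. Its rank is at most $k/M$. Put $\tilde g=(I-\Pi)\bar g$. The first two properties hold, and
$$g-\tilde g=\Pi g+(I-\Pi)(g-\bar g).$$
The second term is controlled by (8) with $r=M/2$. It remains to bound $\Pi g$.

The joint density of $(U,Y)$ belongs to $W^{1,1}$, so $\mathbf E[\sigma_i|Y,(U_j)_{j\ne i}]=0$. For $j\ne i$, both $g_j$ and $\Pi$ are functions of the conditioning variables. Hence $\mathbf E[\Pi_{ij}g_j\sigma_i]=0$. Write $g=\sigma+N-\varrho$, where $N_i=U_i/v_i-\psi_i$. Then
$$\mathbf E\|\Pi g\|^2=\mathbf E\langle\Pi g,\Pi(N-\varrho)\rangle+\mathbf E\sum_i\Pi_{ii}g_i\sigma_i,$$
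and therefore
$$\mathbf E\|\Pi g\|^2\le2\mathbf E\|\Pi N\|^2+2k\kappa+2\mathbf E\sum_i\Pi_{ii}|g_i\sigma_i|.\tag{9}$$
We have $|g_i\sigma_i|\le C(s_i^2+\psi_i^2+U_i^2+\varrho_i^2)$, $0\le\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}\le k/M$. By (8) with $r=M^{1/4}$, the last term in (9) is at most $Ck(\kappa+M^{-1/2}+\alpha_0(M^{1/4}))$.

To bound $\Pi N$, note that $\psi_i=\mathbf E_Q[U_i/v_i|Y_i]$. Let $\zeta_i$ be $U_i/v_i$ clipped to $[-r,r]$, and put $N_i'=\zeta_i-\mathbf E_Q[\zeta_i|Y_i]$. Gaussian tails and Jensen's inequality give $\mathbf E_Qe^{c(N_i-N_i')^2}\le1+Ce^{-cr^2}$. So (5) yields
$$\mathbf E\|N-N'\|^2\le Ck(\kappa+e^{-cr^2}).$$
Under $Q$, given $Y$, the $N_i'$ are independent and centered, with ranges of length at most $2r$. Hoeffding's lemma gives
$$\mathbf E_Qe^{\|\Pi N'\|^2/(4r^2)}=\mathbf E_Q\mathbf E_Ze^{\langle\Pi Z,N'\rangle/(\sqrt2r)}\le\mathbf E_Q\mathbf E_Ze^{\|\Pi Z\|^2/4}\le2^{k/(2M)}.$$
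By (5) again, $\mathbf E\|\Pi N'\|^2\le Cr^2k(\kappa+1/M)$. Choosing $cr^2=\log(e+1/(\kappa+1/M))$ gives $\mathbf E\|\Pi N\|^2\le Ck\,\omega(\kappa+1/M)$. Substitute this in (9) and use the subadditivity of $\omega$. ∎

**Proposition 7:** Let $k=o(n)$ and $S_1=o(kn)$. Let $u$ be $(P,\iota)$-regular and independent of a block $(A,\epsilon)$ of $k$ inputs and noise values. Put $Y=Au+\epsilon$, and define $g$ as in Lemma 6 with $f_i=f_{\mathbf x_i}$ and $v_i=a_i^\top\Sigma a_i$. Let $W$ be a discrete function of $D=(A,Y)$ with entropy at most $S_1(1+\iota)$. Then $B=\mathbf E[A^\top g\,|\,u,W]$ satisfies
$$\mathbf E\|B\|^2\le Ck\big(\omega(\iota)+o(1)\big),$$
uniformly in $P$, $\iota$, the law of $u$ and the function $W$.

*Proof:* Put $G=A\Sigma A^\top$ and $V=\operatorname{diag}(v_i)$. Let $\mathcal G$ be the event $\|G-V\|\le(k/n)^{1/4}$. On $\mathcal G$, both $\|A\|$ and $\|G^{-1}\|$ are at most $C$ for large $n$. Since $\|A\|^2\le K^2k$ always, Lemmas 3 and 4 and (7) give
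$$\mathbf E\big[\mathbf 1_{\mathcal G^c}\|A^\top g\|^2\big]\le Ck^2n(1+\iota)e^{-c\sqrt n}.$$

Condition on $A\in\mathcal G$ and let $U=Au$. The matrix $\Sigma A^\top G^{-1}$ is a right inverse of $A$. So the density $p$ of $U$ satisfies $\nabla\log p(U)=G^{-1}A\Sigma\,\mathbf E[\nabla\log\pi(u)|U,A]$. In the notation of Lemma 6,
$$\varrho=G^{-1}\mathbf E[A\Sigma\rho\,|\,U,A]+(V^{-1}-G^{-1})U.$$
Independence of $A$ and $u$ gives $\mathbf E\|A\Sigma\rho\|^2\le Ck\iota$ and $\mathbf E\|U\|^2\le Ck(1+\iota)$. Hence $\mathbf E[\mathbf 1_{\mathcal G}\,\kappa(A)]\le C\iota+o(1)$.

Apply Lemma 6 for each $A\in\mathcal G$, and set $\tilde g=0$ outside $\mathcal G$. By the concavity of $\omega$,
$$\mathbf E\|A^\top(g-\tilde g)\|^2\le Ck\big(\omega(\iota)+\alpha(M)+o(1)\big).\tag{10}$$

We next bound $\mathbf E\langle A^\top\tilde g,B\rangle$. Given $D$, draw $k$ independent samples $u^1,\dots,u^k$ from the posterior of $u$. With independent standard normal vectors $Z^l$, put $g^l=\tilde g(u^l,D)+Z^l$ and
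$$\Xi=\frac{\mathbf 1_{\mathcal G}}k\sum_{l=1}^kg^l\,B(u^l,W)^\top.$$
Each pair $(u^l,D)$ has the law of $(u,D)$. Thus $\mathbf E\langle A,\Xi\rangle_F=\mathbf E\langle A^\top\tilde g,B\rangle$. Conditional independence gives
$$\mathbf E\|\Xi\|_F^2\le(M^2+1)\mathbf E\|B\|^2+\mathbf E\big\|\mathbf E[\tilde gB^\top|D]\big\|_F^2\le3M^3\mathbf E\|B\|^2.\tag{11}$$
In the last step we applied $\|\mathbf E[\tilde gB_j|D]\|^2\le M^3\mathbf E[B_j^2|D]$ to each coordinate $B_j$.

The matrix $\Xi$ is a function of $\mathcal Z=(W,O^1,\dots,O^k)$, where $O^l=(\mathbf 1_{\mathcal G},\mathbf 1_{\mathcal G}u^l,g^l)$. Compare the three components of $O^l$ with a fair bit, with $\pi$, and with $N(0,I)$. This gives
$$I(D;O^l)\le\log2+\mathbf E\big[\mathbf 1_{\mathcal G}\mathrm{KL}(\operatorname{Law}(u|D)\|\pi)\big]+\tfrac12\mathbf E\|\tilde g\|^2\le CM^2k(1+\iota).$$
Indeed, given $A$, the mean of the middle divergence is $I(U;Y)$, which Lemma 6 bounds. The $O^l$ are conditionally independent given $D$, so
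$$I(A;\mathcal Z)\le H(W)+\sum_lI(D;O^l)\le(S_1+CM^2k^2)(1+\iota).$$

By (4), $\log\mathbf Ee^{\langle\Lambda,A\rangle_F}\le k\log2+K^2\|\Lambda\|_F^2/(4n)$ for every matrix $\Lambda$. Apply (5) conditionally on $\mathcal Z$ and optimize over $\Lambda$. We get
$$\mathbf E\big\|\mathbf E[A|\mathcal Z]\big\|_F^2\le\frac{K^2}n\big(I(A;\mathcal Z)+k\log2\big).\tag{12}$$

Finally,
$$\mathbf E\|B\|^2=\mathbf E\langle A^\top g,B\rangle=\mathbf E\langle A^\top(g-\tilde g),B\rangle+\mathbf E\langle\mathbf E[A|\mathcal Z],\Xi\rangle_F.$$
The Cauchy–Schwarz inequality and (10)–(12) yield
$$\frac1k\mathbf E\|B\|^2\le C\left(\omega(\iota)+\alpha(M)+o(1)+M^5(1+\iota)\frac{S_1+k^2}{kn}\right).$$
Let $M\to\infty$ so slowly that $M^5(S_1+k^2)=o(kn)$, and use $\iota\le\omega(\iota)$. ∎

## IV. One Step Information Analysis

Fix a subquadratic learner. Choose a multiple $k$ of its batch size such that
$$k=o(n),\qquad S+n\log n=o(kn).$$
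Group the observations into blocks of size $k$. If necessary, extend the stream by observations that the learner ignores.

Alongside the learner we run a reference recursion. Start from $P_0=R^{-2}I$ and $c_0=0$. For $j+1\le(\tau+1)n/k$, set
$$P_{j+1}=P_j+\frac knF(P_j),\qquad c_{j+1}=c_j+\sum_i\Big[P_{j+1}^{-1}a_i\,\psi_{\mathbf x_i,v_i}(y_i-a_i^\top c_j)\Big].\tag{13}$$
The sum runs over block $j+1$, $v_i=a_i^\top P_j^{-1}a_i$, and the brackets denote rounding to $n^{-3}\mathbb Z^n$. The matrices $P_j$ are deterministic and admissible. They form the Euler scheme for (1), so
$$\|P_j-P(jk/n)\|\le Ck/n.\tag{14}$$

Let $W_j$ consist of $c_j-c_{j-1}$ and the learner's state after block $j$. Put $\mathcal T_j=(W_1,\dots,W_j)$. Since $\|f_{\mathbf x}'\|_1\le\sqrt{I_*}$, the function
$$\theta\mapsto\Pr(W_{j+1}=w\,|\,\theta,\mathcal T_j)=\mathbf E_A\int\mathbf 1_{W_{j+1}=w}\prod_if_{\mathbf x_i}(y_i-a_i^\top\theta)\,dy$$
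is continuously differentiable with bounded gradient. Its logarithmic gradient is $\mathbf E[A^\top s\,|\,\theta,\mathcal T_j,W_{j+1}=w]$. Consequently the posterior density $\pi_j$ of $\theta$ given $\mathcal T_j$ belongs to $W^{1,1}$, and
$$\nabla\log\pi_{j+1}(\theta)=\nabla\log\pi_j(\theta)+\mathbf E[A^\top s\,|\,\theta,\mathcal T_{j+1}].\tag{15}$$
Define
$$\rho_j=\nabla\log\pi_j(\theta)+P_j(\theta-c_j),\qquad\iota_j=\frac1n\mathbf E\|\rho_j\|^2.$$
Then $\iota_0=0$.

**Proposition 8:** Uniformly in $j$,
$$\iota_{j+1}\le\iota_j+C\frac kn\big(\omega(\iota_j)+o(1)\big).$$

*Proof:* Condition on $\mathcal T_j$. The vector $u=\theta-c_j$ is $(P_j,\iota)$-regular with $\iota=\mathbf E[\|\rho_j\|^2|\mathcal T_j]/n$, and it is independent of the inputs and noise of the next block.

By Lemma 3(c) and (7), each coordinate of $n^3(c_{j+1}-c_j)$ is an integer with mean modulus at most $Cn^4(1+\iota)$. Thus $W_{j+1}$ has entropy at most $(S+Cn\log n)(1+\iota)$, and Proposition 7 applies to it.

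By (13), $P_{j+1}(c_{j+1}-c_j)$ differs from $A^\top\psi$ by at most $Cn^{-3/2}$ in norm. So (15) gives
$$\rho_{j+1}=\rho_j+B+\frac knF(P_j)u+r,\qquad\|r\|\le Cn^{-3/2}.$$
The score $s_{\mathbf x}(\epsilon)$ has conditional mean zero, and $\frac knF(P_j)=k\,\mathbf E[J_{\mathbf x}(v)aa^\top]$. Hence
$$\mathbf E[B|u]+\frac knF(P_j)u=-\frac k{\sqrt n}\mathbf E_{\mathbf x}[\mathbf x\chi_{\mathbf x}(a^\top u)].$$
Since $\rho_j$ is a function of $u$, Lemma 5 gives
$$\mathbf E\langle\rho_j,\rho_{j+1}-\rho_j\rangle\le Ck\sqrt\iota\,(\iota+n^{-1/2})^{1/2}+C\sqrt\iota/n\le Ck(\iota+o(1)).$$
By Proposition 7 and (7),
$$\mathbf E\|\rho_{j+1}-\rho_j\|^2\le Ck(\omega(\iota)+o(1))+C\frac{k^2}n(1+\iota).$$
Expand $\|\rho_{j+1}\|^2$, divide by $n$, and average over $\mathcal T_j$ using the concavity of $\omega$. ∎

The next proposition says that the learner's memory adds almost nothing to what $c_j$ reveals about $\theta$.

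**Proposition 9:** Uniformly in $j\le(\tau+1)n/k$,
$$\mathbf E\,\mathrm{KL}\big(\pi_j\,\|\,N(c_j,P_j^{-1})\big)=o(n).$$
In particular, let $\mathcal B\subset\mathbb R^n$ be determined by $\mathcal T_j$ and have $N(c_j,P_j^{-1})$-probability at most $e^{-\beta n}$, where $\beta>0$ is fixed. Then $\Pr(\theta\in\mathcal B)\to0$.

*Proof:* Let $\delta_n\to0$ be a positive bound for the $o(1)$ term in Proposition 8. Put $z_0=\delta_n$ and $z_{j+1}=z_j+2C(k/n)\omega(z_j)$. Since $\omega(z_j)\ge\delta_n$, induction gives $\iota_j\le z_j$. Since $\omega$ is increasing,
$$\int_{\delta_n}^{z_j}\frac{dz}{\omega(z)}\le2C(\tau+1).$$
The integral of $1/\omega$ diverges at zero, so $\max_jz_j\to0$. The first claim follows from (6). For the second, (5) with $\phi=\beta n\mathbf 1_{\mathcal B}$ gives $\beta n\Pr(\theta\in\mathcal B)\le o(n)+\log2$. ∎

## V. Error Bounds and Learning Curves

*Proof of Theorem 1:* Take $j=\lceil m/k\rceil$ and put $\mathbf w^\circ=c_j/\sqrt n$. The output $\hat{\mathbf w}$ is determined by $\mathcal T_j$.

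Under $N(c_j,P_j^{-1})$, the quantity $\|\mathbf w_*-\mathbf w^\circ\|^2$ deviates from $\frac1n\operatorname{tr}P_j^{-1}$ by a fixed amount only with exponentially small probability. The same holds for the deviation from zero of the component of $\mathbf w_*-\mathbf w^\circ$ along $\hat{\mathbf w}-\mathbf w^\circ$. Proposition 9 and (14) therefore give
$$\|\hat{\mathbf w}-\mathbf w_*\|^2=\mathcal E_n+\big(\|\hat{\mathbf w}-\mathbf w^\circ\|+o_P(1)\big)^2+o_P(1).\tag{16}$$
This proves (a). For (c), regard the two learners as one. Then (16) holds for both outputs with the same $\mathbf w^\circ$, and the triangle inequality applies.

For (b), run (13) with $k=\lceil\sqrt n\rceil$ for $j=\lfloor m/k\rfloor$ blocks, and output $c_j/\sqrt n$. The same argument, applied with a one-state learner, shows that its squared error is $\mathcal E_n+o_P(1)$. The recursion stores only $c_j$ and a running sum, both in $n^{-3}\mathbb Z^n$. The matrices $P_j$ do not depend on the data and are part of the transition maps. By Lemma 3(c), (7) and Markov's inequality, all stored coordinates stay below $n^{10}$ in modulus with probability tending to one. So $O(n\log n)$ bits suffice. ∎

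We turn to algorithm (3). For the rest of this section, assume (A3) and fix $h\le1$. Constants now depend only on $K,R,\tau$, while $o(1)$ terms may also depend on $h$ and on the data laws. By Lemma 3(b), $R^2e^{-t}\le v(t)\le R^2$.

For a law $\mu$ of a pair $(U,e)$, define
$$q(z)=\mathbf E_\mu\varphi_h(z-e),\qquad r(z)=\mathbf E_\mu[U\varphi_h(z-e)],$$
$$\mathcal J(\mu)=\int\frac{(q')^2}q,\qquad\Gamma(\mu)=-\int\frac{rq'}q.$$
For $u\in\mathbb R^n$, let $\mu_u$ be the law of $(u^\top\mathbf x,\,u^\top\mathbf x+\epsilon)$. Let $\hat\mu_u$ be its empirical version on a batch.

**Lemma 10:** We have $\mathcal J\le h^{-2}$ and $\Gamma^2\le h^{-2}\mathbf E_\mu U^2$. Both functionals are continuous under weak convergence accompanied by convergence of $\mathbf E_\mu U^2$. Moreover, as $b\to\infty$,
$$\sup_{\|u\|\le2R}\mathbf E\Big[|\mathcal J(\hat\mu_u)-\mathcal J(\mu_u)|+|\Gamma(\hat\mu_u)-\Gamma(\mu_u)|\Big]\to0.$$

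*Proof:* The Cauchy–Schwarz inequality gives
$$\frac{q'(z)^2}{q(z)}\le h^{-4}\mathbf E_\mu[(z-e)^2\varphi_h(z-e)],\qquad\frac{r(z)^2}{q(z)}\le\mathbf E_\mu[U^2\varphi_h(z-e)].$$
These majorants have integrals $h^{-2}$ and $\mathbf E_\mu U^2$, which proves the bounds. Under the stated convergence, the integrands and the majorants converge pointwise, and the integrals of the majorants converge. Continuity follows by generalized dominated convergence.

For the last claim, take any sequence $u_n$ with $\|u_n\|\le2R$. By (A1), along a subsequence $\mu_{u_n}$ converges in the stated sense. The law of large numbers shows that $\hat\mu_{u_n}$ converges in probability to the same limit. Continuity and the two bounds give convergence in mean. ∎

Put $u_t=\mathbf w_*-\hat{\mathbf w}_t$. Let $X$ be the input matrix of batch $t$, let $e_i$ be its residuals, and let $\hat q$ be their Parzen estimate. Differentiation and integration by parts give
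$$\nabla\hat H_t(\hat{\mathbf w}_{t-1})=-\frac1bX^\top\hat g,\qquad\hat g_i=-\int\varphi_h(z-e_i)\frac{\hat q'(z)}{\hat q(z)}\,dz.$$
The definitions and Jensen's inequality then give
$$\hat J_t=\mathcal J(\hat\mu_{u_{t-1}}),\qquad\langle Xu_{t-1},\hat g\rangle=b\,\Gamma(\hat\mu_{u_{t-1}}),\qquad\|\hat g\|^2\le b\hat J_t\le bh^{-2}.\tag{17}$$
All stored numbers are therefore polynomially bounded in $n$. So (3) is a learner with $S=O(n\log n)$, and Proposition 9 applies to it.

Under (A3), $\|F(pI)-J(1/p)I\|\to0$ uniformly over admissible $pI$. The function $1/v(t)$ solves $p'=J(1/p)$. Gronwall's inequality gives
$$\sup_{t\le\tau+1}\|P(t)^{-1}-v(t)I\|\to0.\tag{18}$$

The next lemma uses Proposition 9 to show that the MEE error is a typical direction, in the spirit of [22], plus a perturbation controlled by the excess error. Write $v_t=v(tb/n)$ and $D_t=(\|u_t\|^2-v_t)_+$, and let $D_*=R^2e^{-\tau}/K^2$.

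**Lemma 11:** Uniformly in $t\le T$, on the event $D_t\le D_*$,
$$|\mathcal J(\mu_{u_t})-J(v_t)|+|\Gamma(\mu_{u_t})-v_tJ(v_t)|\le C(D_t+h^2)+o_P(1).$$

*Proof:* Take any sequence $t=t_n$, and assume without loss of generality that $v_t\to v$. Freeze the algorithm after step $t$ and construct $\mathbf w^\circ$ as above, with $j=\lceil tb/k\rceil$. Put $d=\mathbf w^\circ-\hat{\mathbf w}_t$. By (16) at time $tb/n$ and (18), we have $\|d\|^2=D_t+o_P(1)$ on the event in question.

For fixed real $\alpha,\beta$, consider
$$\Phi(z)=\mathbf E_{\mathbf x}\exp(\mathrm i\alpha z^\top\mathbf x+\mathrm i\beta d^\top\mathbf x).$$
This function is $K|\alpha|$-Lipschitz. For $z\sim N(0,P_j^{-1}/n)$, its mean is $e^{-\alpha^2v/2}\,\mathbf E_{\mathbf x}e^{\mathrm i\beta d^\top\mathbf x}+o(1)$, by (A3) and (18). Gaussian concentration and Proposition 9 show that $\Phi(\mathbf w_*-\mathbf w^\circ)$ differs from this mean by $o_P(1)$.

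Pass to a subsequence along which these convergences hold almost surely for all rational $\alpha,\beta$. Every limit point of the laws of $u_t^\top\mathbf x$ on the event $D_t\le D_*$ is then the law of $\sqrt vZ+\xi$. Here $\xi$ is independent of $Z$, $\mathbf E\xi^2=D:=\lim D_t$, and $\mathbf Ee^{\xi^2/(K^2D)}\le2$, with $\xi=0$ if $D=0$. By Lemma 10, it suffices to bound the two functionals at this limit.

Put $E_0=\epsilon+\sqrt vZ+hZ'$ and $E=E_0+\xi$, where $Z'$ is another independent standard normal variable. Their scores are $\psi=\psi_{v+h^2}$ and $\psi_E(E)=\mathbf E[\psi(E_0)|E]$. The limiting value of $\mathcal J$ is $\mathbf E\psi_E(E)^2$. Conditional expectation is an orthogonal projection, so
$$0\le J(v+h^2)-\mathcal J\le\mathbf E\big(\psi(E_0+\xi)-\psi(E_0)\big)^2.$$
By Lemma 3(a), $\mathbf E\psi'(E_0)^4\le C$. Shifting the Gaussian component and applying the Cauchy–Schwarz inequality gives $\mathbf E\psi'(E_0+z)^2\le Ce^{z^2/(2v)}$. Since $K^2D\le v$, the last display is at most $C\mathbf E[\xi^2e^{\xi^2/(2v)}]\le CD$. With Lemma 3(b), we obtain $|\mathcal J-J(v)|\le C(D+h^2)$.

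Gaussian integration by parts shows that the limiting value of $\Gamma$ is
$$\mathbf E[(\sqrt vZ+\xi)\psi_E(E)]=v\mathcal J+\mathbf E[(\xi-\mathbf E\xi)\psi_E(E)].$$
The variable $\xi-\mathbf E\xi$ is sub-Gaussian with variance proxy $CD$, and $I(\xi;E)\le D/(2v)$. By (5),
$$\mathbf E\big(\mathbf E[\xi|E]-\mathbf E\xi\big)^2\le CD\,I(\xi;E)\le CD^2.$$
Since $\mathcal J\le1/v$, it follows that $|\Gamma-v\mathcal J|\le CD$. ∎

*Proof of Theorem 2:* The convergence of $\mathcal E_n$ is contained in (18), and the memory bound was proved after (17). Put $\delta=b/n$. From (3) and (17),
$$\|u_t\|^2\le\|u_{t-1}\|^2-\frac{2\delta}{\lambda_{t-1}}\Gamma(\hat\mu_{u_{t-1}})+\frac{\delta}{\lambda_{t-1}^2}\frac{\|X\|^2}n\hat J_t+o(\delta)$$
whenever $\|u_{t-1}\|\le2R$. The last term accounts for rounding. Lemma 4 and (A3) give $\mathbf E(\|X\|^2/n-1)_+\to0$. From (2),
$$v_t=v_{t-1}-\delta v_{t-1}^2J(v_{t-1})+O(\delta^2),\qquad v_t^{-1}=v_{t-1}^{-1}+\delta J(v_{t-1})+O(\delta^2).$$

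Let $\Delta_t=D_t+|\lambda_t-v_t^{-1}|$. We have $\lambda_t^{-1}\le R^2$ and $|\lambda_t^{-1}-v_t|\le R^4\Delta_t$. The inputs and noise of batch $t$ are independent of $(u_{t-1},\lambda_{t-1})$. Lemmas 10 and 11 therefore show that, on the event $\Delta_{t-1}\le D_*$,
$$\Delta_t\le(1+C\delta)\Delta_{t-1}+C\delta h^2+\delta\zeta_t,$$
where $\zeta_t\ge0$ vanishes outside this event and $\max_t\mathbf E\zeta_t\to0$. Here the $o_P(1)$ term of Lemma 11 converges in mean because it is bounded, by Lemma 10.

Now $\Delta_0=o_P(1)$ and $\delta\sum_t\zeta_t=o_P(1)$. Iterating the inequality gives $\Delta_t\le C_1h^2+o_P(1)$ simultaneously for all $t$ up to and including the first time that $\Delta_t$ exceeds $D_*$. Choose $h_0\le1$ with $C_1h_0^2\le D_*/2$. With probability tending to one there is then no such time, and $D_T\le C_1h^2+o_P(1)$. Since $v_T\to v(\tau)$, the proof is complete. ∎

## VI. Examples

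In this section we illustrate the roles of the input law and of the memory constraint.

First, all inputs that satisfy (A1) and (A3) share the curve (2). They include independent random signs, the uniform law on the sphere of radius $\sqrt n$, and, after a negligible truncation, all vectors with independent standardized and uniformly sub-Gaussian coordinates. The noise may be Laplace, Cauchy, or an asymmetric finite Gaussian mixture. For $N(0,\sigma^2)$ noise, $J(v)=1/(\sigma^2+v)$, and the optimal error $v=v(\tau)$ solves
$$\tau=\log\frac{R^2}v+\sigma^2\left(\frac1v-\frac1{R^2}\right).$$

Second, the covariance does not determine the optimal error. Let $\mathbf x$ be a vector of independent signs multiplied by $\sqrt\kappa$, where $\kappa$ is independent and uniform on $\{1/2,3/2\}$. Then $\mathbf E\mathbf x\mathbf x^\top=I$, but (1) becomes
$$v'=-v^2\,\mathbf E[\kappa J(\kappa v)].$$
For Gaussian noise, $\kappa/(\sigma^2+\kappa v)$ is strictly concave in $\kappa$. So the optimal error is strictly larger than in the first example.

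Third, both the memory bound and the sub-Gaussian condition are needed. Take Gaussian noise and an input whose coordinates are $r$-wise independent uniform signs, with $r\ge4$. For symmetric $B$ we have $\operatorname{Var}(\mathbf x^\top B\mathbf x)\le2n\|B\|^2$. For isotropic inputs, a variance of order $o(n^2)$ for all bounded $B$ implies the Marchenko–Pastur law [23]. If $X$ is the full input matrix, the posterior mean (ridge regression) has squared error
$$\frac1n\operatorname{tr}\Big(R^{-2}I+\frac{X^\top X}{n\sigma^2}\Big)^{-1}+o_P(1).$$
This converges to the root $v_B$ of
$$\frac{v_B}{R^2}+\frac{\tau v_B}{\sigma^2+v_B}=1.$$
On the other hand,
$$\frac1{v(\tau)}=\frac1{R^2}+\int_0^\tau\frac{dt}{\sigma^2+v(t)}<\frac1{R^2}+\frac\tau{\sigma^2+v(\tau)}.$$
Hence $v_B<v(\tau)$.

With fully independent signs, the inputs and the rounded responses fit in $O(n^2)$ bits. So $o(n^2)$ cannot be replaced by $O(n^2)$ in Theorem 1. For each fixed $r$ there are also $r$-wise independent sign vectors supported on $n^{O(r)}$ points [24]. For them the whole sample fits in $O(n\log n)$ bits, and a subquadratic learner reaches $v_B$. Thus Theorem 1 fails for an input whose moments up to order $r$ are exactly those of independent signs.

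## VII. Discussions

Theorem 2 gives a precise sense in which the error entropy is the right criterion. The optimal update in (13) uses the score of the current error, which is the noise blurred by the remaining uncertainty about $\mathbf w_*$. A likelihood gradient uses the score of the noise itself. The Shannon entropy gradient estimates the former directly from the residuals. This is why we used Shannon's entropy in place of the quadratic Rényi entropy of [1], whose gradient involves the derivative of the error density and not of its logarithm.

The results have limits. They concern one pass, a sample size proportional to the dimension, and a random regression vector. For non-Gaussian inputs, exceptional directions of $\mathbf w_*$ may behave differently. Assumption (A2) excludes noise with infinite Fisher information, such as the noiseless model of [13], [14] and the cusped density in the simulations of [1].

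Finally, outside (A3) our optimal recursion uses the law of the data through $P_j$ and $\psi_{\mathbf x,v}$. We have not determined the price of learning these quantities from the stream with subquadratic memory.
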